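# Sharp Global Error Bounds for the Extended Vertical LCP beyond the Row $\mathcal W$-Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the extended vertical linear complementarity problem with square blocks, assuming that at least one row representative of the block matrix is nonsingular. We determine the best bound on the distance to the solution set that depends only on the block matrix and the natural residual and is valid for every solvable constant term. If a sign condition strictly weaker than the row $\mathcal W$-property holds, the best bound is $\max_R\|R^{-1}r(x)\|$, where $R$ runs over the row representatives. If the condition fails, no finite bound exists. Thus, in every norm, the best error bound constant is either $\max_R\|R^{-1}\|$ or $+\infty$. The result contains the bounds of Zhang, Chen and Xiu and of Wu and Wang, and it covers problems with several solutions and a nonconvex set of solvable constant terms. It also gives the exact Lipschitz constant, in every $p$-norm, of the LCP solution map of a Lipschitzian matrix.

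**Key words.** Global error bound; extended vertical LCP; row representative; row $\mathcal W$-property; Lipschitzian matrix.

## 1 Introduction

The linear complementarity problem LCP$(M,q)$ with data $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$ can be written as the equation $\min(x,Mx+q)=0$; see [3]. Allowing more affine functions under the minimum leads to the extended vertical LCP. Let $k\ge1$ and
$$\mathbf M=(M_0,\dots,M_k),\qquad \mathbf q=(q_0,\dots,q_k),\qquad M_j\in\mathbb R^{n\times n},\ q_j\in\mathbb R^n .$$
Then EVLCP$(\mathbf M,\mathbf q)$ is the equation
$$r(x):=\min(M_0x+q_0,\dots,M_kx+q_k)=0. \tag{1.1}$$
The case $M_0=I$, $q_0=0$ is the vertical LCP of Cottle and Dantzig [2]. We write $S(\mathbf q)$ for the solution set of (1.1) and call $\mathbf q$ *solvable* if $S(\mathbf q)\ne\emptyset$.

The set $S(\mathbf q)$ is a single point $x^*$ for every $\mathbf q$ exactly when $\mathbf M$ has the row $\mathcal W$-property [5, 15], that is, when
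$$\min_j M_jx\le0\le\max_jM_jx\ \Longrightarrow\ x=0. \tag{1.2}$$
Under this hypothesis Zhang, Chen and Xiu [19, Theorem 4.1] generalized the P-matrix error bound of Chen and Xiang [1], itself a sharpening of that of Mathias and Pang [9]. They proved
$$\|x-x^*\|\le\max_{\mathbf M'}\ \max_{j<l}\ \max_{d\in[0,1]^n}\big\|[(I-D)M'_j+DM'_l]^{-1}\big\|\,\|r(x)\|, \tag{1.3}$$
where $D=\operatorname{diag}(d)$ and $\mathbf M'$ ranges over the row rearrangements of $\mathbf M$. Under the same hypothesis, Wu and Wang [17] removed the rearrangements and obtained
$$\|x-x^*\|\le\max\big\|(D_0M_0+\dots+D_kM_k)^{-1}\big\|\,\|r(x)\|, \tag{1.4}$$
where the $D_j$ are nonnegative diagonal matrices with sum $I$. They asked for a proof that the two constants agree. For absolute value equations with a regular interval matrix, Zamani and Hladík [18] showed that the analogous maximum is attained at a vertex. Without the row $\mathcal W$-property, some matrix in (1.3) and (1.4) is singular, and these bounds give no information.

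For the standard LCP, global bounds without uniqueness were studied by Mangasarian and Ren [8] and by Luo and Tseng [7]. The latter characterized the matrices for which the constant can be taken independent of $q$, and related them to Lipschitzian matrices. This class contains the negative N-matrices [4] and, more generally, the nondegenerate matrices with property $(**)$ of [10, 11]; see [12]. Gowda and Sznajder [6] characterized the Lipschitz property of the inverse of a polyhedral multifunction with convex range. When the solvable constant terms form a convex set, a Lipschitz constant can be found by following a solution along a line segment. In general that segment consists of unsolvable problems (Example 5.1). We are not aware of an earlier formula for the best constant in this situation, even for the LCP.

In this paper we show that the bound (1.3), suitably written, holds whenever any bound independent of $\mathbf q$ holds. A *row representative* of $\mathbf M$ is a matrix whose $i$th row is the $i$th row of one of the blocks, for each $i$. Assume that at least one representative is nonsingular, as is the case for every vertical LCP. We prove that exactly one of the following occurs.

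* All representatives are nonsingular, and for every solvable $\mathbf q$ and every $x$ there is $x^*\in S(\mathbf q)$ with
$$x-x^*\in\operatorname{conv}\{R^{-1}r(x): R\text{ a row representative}\}. \tag{1.5}$$
The resulting bound $\max_R\|R^{-1}r(x)\|$ is attained for every value of the residual, for suitable $\mathbf q$ and $x$.
* There is a residual vector, which can be taken arbitrarily small, at which the distance to $S(\mathbf q)$ is unbounded as $\mathbf q$ ranges over solvable vectors.

In Section 2 we introduce the sign condition that separates the two cases. In Section 3 we split the solution map into single-valued branches. The main step is a degree argument for a transposed complementarity problem, which takes the place of the mean value argument behind (1.3) and (1.4). Section 4 contains the main theorem, its consequence for Lipschitzian matrices, and two easily computed bounds. Section 5 gives four examples.

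Throughout, $N=\{1,\dots,n\}$, $e_i$ is the $i$th unit vector and $e$ is the vector of ones. The symbol $\|\cdot\|$ denotes an arbitrary norm on $\mathbb R^n$ and the induced matrix norm, and $\operatorname{dist}$ is measured in this norm. Let $\Gamma_i$ be the family of the $i$th rows of $M_0,\dots,M_k$. Rows are labelled by their position and block, so two rows count as different even if they are equal as vectors. If $a$ is the $i$th row of $M_j$, we put $q_a=(q_j)_i$. The set of row representatives is $\operatorname{Rep}(\mathbf M)$. For $R\in\operatorname{Rep}(\mathbf M)$, we write $R_i\in\Gamma_i$ for its $i$th row and $q_R=(q_{R_1},\dots,q_{R_n})^T$. For $a\in\Gamma_i$, the representative $R[a]$ is obtained by replacing $R_i$ with $a$.

## 2 Row $\mathcal F$-Property

Let $R$ be a nonsingular representative and $a\in\Gamma_i$. The *coordinates of $a$ at $R$* are the entries of $t=aR^{-1}$, so that $a=\sum_lt_lR_l$. The *pivot of $a$ at $R$* is
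$$t_i=\det R[a]/\det R .$$
Suppose that $b\in\Gamma_l$ has coordinates $s$ at $R$, with $s_l\neq0$. A row with coordinates $t$ at $R$ then has, at $R[b]$, the coordinates
$$t_l/s_l\ \text{ in position } l,\qquad t_h-t_ls_h/s_l\ \text{ in position } h\ne l. \tag{2.1}$$
In particular, the coordinates of $R_l$ at $R[b]$ are
$$1/s_l\ \text{ in position } l,\qquad -s_h/s_l\ \text{ in position } h\ne l. \tag{2.2}$$

**Definition 2.1** The block matrix $\mathbf M$ has the *row $\mathcal F$-property* if all its representatives are nonsingular and the following holds for every representative $R$. Whenever $a\in\Gamma_i$ and $b\in\Gamma_l$ both have negative pivots at $R$, we have $(aR^{-1})_l\le0$.

The letter $\mathcal F$ refers to the folds of the map $r$ that negative pivots produce. For $l=i$ the inequality is automatic.

**Remark 2.1** The row $\mathcal W$-property implies that all representatives are nonsingular and all pivots are positive. Indeed, a nonzero null vector of a representative violates (1.2), and so does $R^{-1}e_i$ if some $a\in\Gamma_i$ has a nonpositive pivot at $R$. Hence the row $\mathcal W$-property implies the row $\mathcal F$-property.

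For $\mathbf M=(I,M)$, the coordinates of the rows outside $R$ form a principal pivotal transform of $M$. Property $(**)$ of [10, 11], on which Definition 2.1 is modelled, requires every row of such a transform with a nonpositive diagonal entry to be nonpositive. Definition 2.1 restricts only the entries whose column also has a negative diagonal entry.

For the rest of this section, $\mathbf M$ has the row $\mathcal F$-property. We first describe a minimal change of sign of the determinant.

**Lemma 2.1** Let the representatives $R$ and $Q$ differ exactly in the positions $U\subseteq N$, with $\det R\det Q<0$. Suppose that replacing rows of $R$ by those of $Q$ on any proper subset of $U$ preserves the sign of $\det R$. Then $V=-(RQ^{-1})_{UU}$ satisfies
$$V\ge0,\qquad V_{ll}>0,\qquad V_{lm}V_{ml}\ge V_{ll}V_{mm}\qquad(l,m\in U).$$

**Proof:** For $\emptyset\ne\alpha\subseteq U$, the minor $\det(RQ^{-1})_{\alpha\alpha}$ equals $\det Q'/\det Q$, where $Q'$ has the rows of $R$ on $\alpha$ and those of $Q$ elsewhere. By hypothesis it is negative. The minors of order one and two give the last two assertions. In particular, every $R_l$ with $l\in U$ has a negative pivot at $Q$, so Definition 2.1 gives $V\ge0$. ∎

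The next lemma shows that a negative pivot persists when rows in which it has nonnegative coordinates are exchanged.

**Lemma 2.2** Let $a\in\Gamma_i$ have a negative pivot at $R$, and put $t=aR^{-1}$. If $Q$ is a representative with $Q_l=R_l$ whenever $t_l<0$, then $a$ has a negative pivot at $Q$.

**Proof:** Exchanging rows $R_l$ with $t_l=0$ does not change the coordinates of $a$. We may therefore assume that $t_l>0$ on $U=\{l:Q_l\ne R_l\}$.

We prove by induction on $|U|$ that $\det R\det Q>0$ for all such triples $(R,a,Q)$. By (2.2), the triple $(R[a],R_i,Q[a])$ satisfies the same assumptions with the same $U$. So the claim for a given value of $|U|$ also yields $\det R[a]\det Q[a]>0$, and hence that $a$ has a negative pivot at $Q$.

The case $U=\emptyset$ is trivial. Suppose that the claim holds for smaller sets and that $\det R\det Q<0$. Then Lemma 2.1 applies. Fix $l\in U$. The rows of $RQ^{-1}$ outside $U$ are unit vectors, so
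$$(aQ^{-1})_l=(tRQ^{-1})_l=-\sum_{m\in U}t_mV_{ml}<0 .$$
The pivot of $R_l$ at $Q$ is $-V_{ll}<0$. By (2.1) and (2.2), at $Q[R_l]$ the row $a$ has a positive coordinate in position $l$, and the row $Q_l$ has a negative pivot. By the induction hypothesis, $a$ also has a negative pivot at $Q[R_l]$. This contradicts Definition 2.1. ∎

There is a companion statement for a column of coordinates.

**Lemma 2.3** Let some $b\in\Gamma_h$ have a negative pivot at $R$, and let $z$ be a positive multiple of $R^{-1}e_h$. If $Q$ is a representative with $Q_h=R_h$ and with $Q_lz>0$ whenever $Q_l\ne R_l$, then $\det R\det Q>0$.

**Proof:** We may take $z=R^{-1}e_h$. Choose a counterexample $Q$ with $U=\{l:Q_l\ne R_l\}$ minimal. Then $U\neq\emptyset$, $h\notin U$, and Lemma 2.1 applies. The vector $Qz$ equals some $v>0$ on $U$, equals $1$ in position $h$, and vanishes elsewhere. Put $G=RQ^{-1}$ and $t=bQ^{-1}$. From $G(Qz)=e_h$ we get
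$$G_{lh}=(Vv)_l>0\qquad(l\in U).$$

Fix $l\in U$. At $Q$, the row $R_l$ has a negative pivot and a positive coordinate in position $h$. By Definition 2.1, the pivot of $b$ at $Q$ is positive, that is, $t_h>0$. At $Q[R_l]$, the row $Q_l$ has a negative pivot, and by (2.2) its coordinate in position $h$ is $(Vv)_l/V_{ll}>0$. So the pivot of $b$ at $Q[R_l]$ is positive as well. By (2.1), this reads $t_h+t_l(Vv)_l/V_{ll}>0$, or
$$t_lv_l>-t_h\omega_l,\qquad\text{where }\ \omega_l=\frac{V_{ll}v_l}{(Vv)_l}>0 . \tag{2.3}$$

Put $\nu_{lm}=V_{lm}v_m/(V_{ll}v_l)\ge0$. Then $\omega_l\sum_m\nu_{lm}=1$, and $\nu_{lm}\nu_{ml}\ge1$ by Lemma 2.1. With all sums over $U$, the arithmetic–geometric mean inequality gives
$$\sum_l\omega_l=\sum_{l,m}\omega_l^2\nu_{lm}=\frac12\sum_{l,m}\big(\omega_l^2\nu_{lm}+\omega_m^2\nu_{ml}\big)\ge\Big(\sum_l\omega_l\Big)^2 .$$
Thus $\sum_l\omega_l\le1$, and (2.3) yields
$$bz=t\,Qz=t_h+\sum_{l\in U}t_lv_l>t_h\Big(1-\sum_{l\in U}\omega_l\Big)\ge0 .$$
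But $bz$ is the pivot of $b$ at $R$, which is negative. ∎

The row $\mathcal W$-property says that $Rz\ge0\ge R'z$, for two representatives $R$ and $R'$, forces $z=0$. Under the row $\mathcal F$-property we have the following substitute.

**Proposition 2.1** Let $a\in\Gamma_i$ have a negative pivot at $R$, and let $R'$ be any representative. Then
$$Rz\ge0\ge R'z\ \Longrightarrow\ az\le0 .$$

**Proof:** Choose a counterexample with $T=\{l:R_l\ne R'_l\}$ as small as possible. The cone $\{z:Rz\ge0\ge R'z\}$ is pointed, so some generator $z$ of an extreme ray has $az>0$. We have $R_lz>0$ for all $l\in T$, since otherwise $R'_l$ could be replaced by $R_l$, making $T$ smaller. Hence all constraints active at $z$ are given by rows of $R'$. They have rank $n-1$, so after scaling $R'z=-e_h$ for some $h\in T$.

Put $Q=R'[R_h]$. Then $z$ is a positive multiple of $Q^{-1}e_h$, and $R'_h$ has a negative pivot at $Q$. Lemma 2.3, applied to the pair $Q$, $R$, gives $\det Q\det R>0$.

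If $i\ne h$, then since $az>0$ the same lemma applies to the pair $Q$, $R[a]$. It gives $\det Q\det R[a]>0$.

If $i=h$, then $az>0$ means that $a$ has a positive pivot at $Q$. Moreover, $z$ is a positive multiple of $Q[a]^{-1}e_h$, and $R'_h$ has a negative pivot at $Q[a]$. Lemma 2.3, applied to the pair $Q[a]$, $R[a]$, again leads to $\det Q\det R[a]>0$.

In both cases $\det R\det R[a]>0$, a contradiction. ∎

## 3 Solution branches

In this section $\mathbf M$ has the row $\mathcal F$-property. Join the representatives $R$ and $R[a]$ by an edge when the pivot of $a$ at $R$ is positive. We call the connected components of this graph *chambers*. Under the row $\mathcal W$-property there is only one chamber.

The first lemma is the source of the sharp constant. It is in the spirit of Rohn's convex hull theorem for regular interval systems [13], but convex combinations of the rows are allowed to form singular matrices.

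**Lemma 3.1** Let $R$ and $R'$ lie in the same chamber, and let $\boldsymbol\delta\in\mathbb R^{n(k+1)}$ be indexed like $\mathbf q$. If $Rz\le\delta_R$ and $R'z\ge\delta_{R'}$, then
$$z\in\operatorname{conv}\{Q^{-1}\delta_Q:\ Q_l\in\{R_l,R'_l\}\text{ for all }l\in N\}.$$

**Proof:** For any two representatives define
$$\Phi_{R,R'}(y)=R^T\max(y,0)+R'^T\min(y,0),\qquad y\in\mathbb R^n .$$
Let $Q(y)$ be the representative with row $R_l$ where $y_l\ge0$ and row $R'_l$ where $y_l<0$. Then $\Phi_{R,R'}(y)=Q(y)^Ty$. Thus $\Phi_{R,R'}$ is continuous, positively homogeneous, and zero only at the origin. Its Brouwer degree on the unit ball with respect to $0$ is therefore defined (see [3, Chapter 6]).

We claim that this degree does not change when $R$ is replaced by $R[a]$, where $a\in\Gamma_i$ has a positive pivot at $R$. By homotopy invariance, it suffices to exclude
$$(1-\theta)\Phi_{R,R'}(y)+\theta\,\Phi_{R[a],R'}(y)=0,\qquad y\ne0,\quad0<\theta<1 .$$
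The two maps agree where $y_i\le0$, so such a $y$ has $y_i>0$. With $Q=Q(y)$, the equation becomes
$$a=-\frac{1-\theta}{\theta}\,Q_i-\sum_{l\ne i}\frac{y_l}{\theta y_i}\,Q_l .$$
So $a$ has a negative pivot at $Q$. Its negative coordinates at $Q$ occur exactly where $y_l>0$, and there $Q_l=R_l$. By Lemma 2.2, $a$ has a negative pivot at $R$. This contradiction proves the claim.

The map $\Phi_{R',R'}$ is linear and nonsingular, so it has degree $\pm1$. Moving the first argument from $R'$ to $R$ inside the chamber, we find that $\Phi_{R,R'}$ has degree $\pm1$. Its image contains a neighbourhood of $0$, and by homogeneity it is onto.

Now let $p\in\mathbb R^n$. Choose $y$ with $\Phi_{R,R'}(y)=p$, and put $Q=Q(y)$. The hypotheses on $z$ give $y_l(Qz-\delta_Q)_l\le0$ for each $l$. Hence
$$p^Tz=y^TQz\le y^T\delta_Q=p^TQ^{-1}\delta_Q .$$
Since $p$ is arbitrary, no hyperplane strictly separates $z$ from the stated convex hull. ∎

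We next show that every chamber supplies a solution. For a representative $R$, and a row $a$ not in $R$ with coordinates $t$ at $R$, put
$$x_R(\mathbf q)=-R^{-1}q_R,\qquad \sigma_{R,a}(\mathbf q)=a\,x_R(\mathbf q)+q_a=q_a-\sum_lt_lq_{R_l}.$$
Let $K_R$ be the set of $\mathbf q$ with $\sigma_{R,a}(\mathbf q)\ge0$ for all rows $a$ not in $R$. Then
$$S(\mathbf q)=\{x_R(\mathbf q):\mathbf q\in K_R\},$$
and $K=\bigcup_RK_R$ is the set of solvable vectors. For fixed $R$ the forms $\sigma_{R,a}$ are linearly independent, because $q_a$ occurs in only one of them. So $K_R$ is a closed convex cone with nonempty interior.

The proof below examines the facets of these cones, as in Stone's study of the complementary cones of the LCP [14].

**Lemma 3.2** For every chamber $\mathcal C$, the set $K_{\mathcal C}=\bigcup_{R\in\mathcal C}K_R$ equals $K$.

**Proof:** Let $a\in\Gamma_i$, $a\ne R_i$, have pivot $t_i$ at $R$. By (2.2),
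$$\sigma_{R[a],R_i}=-\sigma_{R,a}/t_i .$$
Consider a point $\mathbf q$ at which $\sigma_{R,a}$ vanishes and the other forms of $R$ are positive. There $x_{R[a]}(\mathbf q)=x_R(\mathbf q)$, so the forms of $R[a]$ other than $\sigma_{R[a],R_i}$ are positive too. Near $\mathbf q$ we therefore have
$$K_R=\{\sigma_{R,a}\ge0\},\qquad K_{R[a]}=\begin{cases}\{\sigma_{R,a}\le0\}&\text{if }t_i>0,\\ \{\sigma_{R,a}\ge0\}&\text{if }t_i<0.\end{cases} \tag{3.1}$$
In either case $\operatorname{int}K_R$ and $\operatorname{int}K_{R[a]}$ lie in the same connected component of $\operatorname{int}K$. Any two representatives are linked by single row exchanges, so one component $\Omega$ of $\operatorname{int}K$ contains every $\operatorname{int}K_R$.

Suppose that $K_{\mathcal C}\ne K$. As $K_{\mathcal C}$ is closed, $\Omega$ contains a nonempty open set disjoint from $K_{\mathcal C}$. It also contains a nonempty open subset of $K_{\mathcal C}$. A connected open set stays path-connected when finitely many subspaces of codimension two are removed. We can therefore join these two open sets by a path in $\Omega$ on which no point lies in two distinct hyperplanes of the form $\ker\sigma_{Q,c}$.

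Traverse the path starting in $K_{\mathcal C}$, and let $\mathbf q$ be its last point in $K_{\mathcal C}$. Then $\mathbf q\in K_R$ for some $R\in\mathcal C$, and $\mathbf q\notin\operatorname{int}K_{\mathcal C}$. Hence exactly one form $\sigma_{R,a}$ of $R$ vanishes at $\mathbf q$, say with $a\in\Gamma_i$. The pivot $t_i$ of $a$ at $R$ is negative. Otherwise $R[a]\in\mathcal C$, and (3.1) would give $\mathbf q\in\operatorname{int}K_{\mathcal C}$.

Let $R'$ be any representative with $\mathbf q\in K_{R'}$, and put $z=x_{R'}(\mathbf q)-x_R(\mathbf q)$. Both points are solutions, so
$$Rz\ge0,\qquad R[a]z\ge0,\qquad R'z\le0 .$$
Apply Proposition 2.1 to $a$ at $R$, and to $R_i$ at $R[a]$. It gives $az=R_iz=0$.

At least one of the two rows $a$, $R_i$ is different from $R'_i$; call it $c$. Then $\sigma_{R',c}(\mathbf q)=0$, and by the choice of the path $\sigma_{R',c}=\mu\,\sigma_{R,a}$ for some $\mu\neq0$. The coefficient of $q_c$ is $1$ on the left, and is $\mu$ or $-\mu t_i$ on the right. Thus $\mu>0$, and $K_{R'}\subseteq\{\sigma_{R,a}\ge0\}$.

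The cones that do not contain $\mathbf q$ miss a neighbourhood of it. So, near $\mathbf q$, all of $K$ lies in the half-space $\{\sigma_{R,a}\ge0\}$, whose boundary contains $\mathbf q$. This contradicts $\mathbf q\in\Omega\subseteq\operatorname{int}K$. ∎

**Theorem 3.1** Suppose that $\mathbf M$ has the row $\mathcal F$-property. To each chamber $\mathcal C$ there corresponds a map $x_{\mathcal C}:K\to\mathbb R^n$ such that, for all $\mathbf q,\mathbf q'\in K$,
$$S(\mathbf q)=\{x_{\mathcal C}(\mathbf q):\mathcal C\text{ a chamber}\}$$
and
$$x_{\mathcal C}(\mathbf q)-x_{\mathcal C}(\mathbf q')\in\operatorname{conv}\{Q^{-1}(q'_Q-q_Q):Q\in\operatorname{Rep}(\mathbf M)\}. \tag{3.2}$$

**Proof:** By Lemma 3.2 there are $R,R'\in\mathcal C$ with $\mathbf q\in K_R$ and $\mathbf q'\in K_{R'}$. Put $z=x_R(\mathbf q)-x_{R'}(\mathbf q')$ and $\boldsymbol\delta=\mathbf q'-\mathbf q$. From $Rx_{R'}(\mathbf q')+q'_R\ge0$ and $R'x_R(\mathbf q)+q_{R'}\ge0$ we obtain $Rz\le\delta_R$ and $R'z\ge\delta_{R'}$. By Lemma 3.1, $z$ lies in the convex hull in (3.2).

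For $\mathbf q'=\mathbf q$ this gives $z=0$. Hence $x_{\mathcal C}(\mathbf q):=x_R(\mathbf q)$ does not depend on the choice of $R\in\mathcal C$ with $\mathbf q\in K_R$. Both assertions follow. ∎

## 4 Global error bounds

For $w\in\mathbb R^n$ define
$$E(w)=\sup\{\operatorname{dist}(x,S(\mathbf q)):\ \mathbf q\text{ solvable},\ x\in\mathbb R^n,\ r(x)=w\},$$
where $r$ is formed with $\mathbf q$. This is the smallest error bound that uses only $\mathbf M$ and the residual vector. When all representatives are nonsingular, put
$$\beta(\mathbf M)=\max_{R\in\operatorname{Rep}(\mathbf M)}\|R^{-1}\| .$$

**Theorem 4.1** Suppose that $\mathbf M$ has at least one nonsingular row representative.

(i) If $\mathbf M$ has the row $\mathcal F$-property, then for every solvable $\mathbf q$ and every $x\in\mathbb R^n$ there is $x^*\in S(\mathbf q)$ satisfying (1.5). Consequently
$$\operatorname{dist}(x,S(\mathbf q))\le\max_{R\in\operatorname{Rep}(\mathbf M)}\|R^{-1}r(x)\|\le\beta(\mathbf M)\,\|r(x)\|. \tag{4.1}$$
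Moreover, $E(w)=\max_R\|R^{-1}w\|$ for every $w\in\mathbb R^n$, and the supremum is attained.

(ii) If $\mathbf M$ does not have the row $\mathcal F$-property, then there is $w\in\{\pm e_1,\dots,\pm e_n\}$ with $E(\varepsilon w)=+\infty$ for all $\varepsilon>0$.

In particular, if $\operatorname{dist}(x,S(\mathbf q))\le\gamma\|r(x)\|$ holds for all $x$ and all solvable $\mathbf q$ with some finite $\gamma$, then the least such $\gamma$ is $\beta(\mathbf M)$.

**Proof:** (i) Put $\mathbf q'=(q_0-r(x),\dots,q_k-r(x))$. Then $x\in S(\mathbf q')$, so $x=x_{\mathcal C}(\mathbf q')$ for some chamber $\mathcal C$. Let $x^*=x_{\mathcal C}(\mathbf q)$. Since $q_Q-q'_Q=r(x)$ for every representative $Q$, (3.2) gives (1.5). The bounds (4.1) follow from the convexity of the norm.

For sharpness, fix $w$ and $R$. Let $x=R^{-1}w$, let $q_R=0$, and let $q_c=\lambda$ for every row $c$ not in $R$. For large $\lambda$ we have $r(x)=w$ and $0\in S(\mathbf q)$. Any other solution $u$ satisfies $cu=-\lambda$ for some row $c$, so its norm is at least a fixed positive multiple of $\lambda$. Hence $\operatorname{dist}(x,S(\mathbf q))=\|R^{-1}w\|$ for large $\lambda$.

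(ii) Scaling $x$ and $\mathbf q$ together shows that $E$ is positively homogeneous. It suffices to construct solvable vectors $\mathbf q$, depending on a large parameter $\lambda$, with $r(0)=\pm e_i$ fixed and $\operatorname{dist}(0,S(\mathbf q))\to\infty$.

*Case 1: some representative is singular.* Passing from a nonsingular representative to a singular one by single exchanges, we find a nonsingular $R$ and a row $a\in\Gamma_i$ with pivot $0$ at $R$. Thus $a$ is a linear combination of the rows $R_h$ with $h\ne i$. Let $z=R^{-1}e_i$ and $\lambda\ge1$, and set
$$q_{R_h}=0\ \ (h\ne i),\qquad q_a=1,\qquad q_{R_i}=\lambda,\qquad q_c=\lambda(1+|cz|)\ \text{ for all other rows }c .$$
Then $r(0)=e_i$ and $-\lambda z\in S(\mathbf q)$. The system $R[a]u+q_{R[a]}=0$ is inconsistent. So every solution $u$ has $cu=-q_c\le-\lambda$ for some row $c$ not in $R[a]$. Hence $\operatorname{dist}(0,S(\mathbf q))\to\infty$.

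*Case 2: all representatives are nonsingular.* There are $R$ and rows $a\in\Gamma_i$, $b\in\Gamma_l$ with negative pivots at $R$ such that $t=aR^{-1}$ has $t_l>0$. In particular $l\ne i$. Let $z=R^{-1}e_l$, so that $az=t_l>0$ and $bz<0$. For $\lambda\ge1/t_l$ set
$$q_R=0,\qquad q_a=-1,\qquad q_b=\lambda|bz|,\qquad q_c=\lambda(1+|cz|)\ \text{ for all other rows }c .$$
Then $r(0)=-e_i$. Also $\lambda z\in S(\mathbf q)$, because the rows of $R[b]$ are active at $\lambda z$ and all remaining inequalities hold.

Let $u$ be a solution, and suppose that only $a$ and rows of $R$ are active at $u$. Then $R_hu=0$ for $h\ne i$ and $R_iu\ge0$. This gives $au=t_iR_iu\le0$, contrary to $au-1\ge0$. So every solution has $cu=-q_c$ for some row $c$ with $q_c\ge\lambda\min(1,|bz|)$. Again $\operatorname{dist}(0,S(\mathbf q))\to\infty$.

The last assertion follows from (i) and (ii). ∎

**Remark 4.1** Under the row $\mathcal W$-property, the constants in (1.3) and (1.4) both equal $\beta(\mathbf M)$. So Theorem 4.1 contains both bounds, and the equality asked for in [17] holds.

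To see this, note that every representative occurs among the matrices in (1.3), and every matrix in (1.3) occurs in (1.4). Conversely, let $w=(\sum_jD_jM_j)z$. Each $w_i$ is a convex combination of the numbers $az$ with $a\in\Gamma_i$, so $Rz\le w\le R'z$ for suitable representatives $R$ and $R'$. There is only one chamber, and Lemma 3.1 gives $\|z\|\le\beta(\mathbf M)\|w\|$. This special case can also be proved by the rank-one argument of [18, Proposition 2.3].

Let $\mathrm{SOL}(q)$ denote the solution set of LCP$(M,q)$. The matrix $M$ is called *Lipschitzian* if there is $L$ such that
$$\operatorname{dist}(x,\mathrm{SOL}(q'))\le L\|q-q'\|\qquad\text{whenever }x\in\mathrm{SOL}(q)\text{ and }\mathrm{SOL}(q')\ne\emptyset. \tag{4.2}$$

**Corollary 4.1** Let $M$ be Lipschitzian, and let $\|\cdot\|$ be a $p$-norm, $1\le p\le\infty$. The least $L$ in (4.2) is
$$\max_{\emptyset\ne\alpha\subseteq N}\|(M_{\alpha\alpha})^{-1}\| .$$
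The least $\gamma$ such that $\operatorname{dist}(x,\mathrm{SOL}(q))\le\gamma\|\min(x,Mx+q)\|$ for all $x$ and all solvable $q$ is
$$\max_{d\in\{0,1\}^n}\|(I-D+DM)^{-1}\|,\qquad D=\operatorname{diag}(d).$$

**Proof:** Let $\mathbf M=(I,M)$. The translation $x\mapsto x+q_0$ turns EVLCP$(\mathbf M,\mathbf q)$ into LCP$(M,q_1-Mq_0)$ and preserves the residual. Since $x\in S(q_0-r(x),q_1-r(x))$, (4.2) gives
$$\operatorname{dist}(x,S(\mathbf q))\le(1+L\|M-I\|)\,\|r(x)\|$$
for all solvable $\mathbf q$. By Theorem 4.1, $\mathbf M$ has the row $\mathcal F$-property, and $\gamma$ has the stated value.

Now apply (3.2) with $q_0=q'_0=0$ and $\delta=q'-q$. If $Q$ takes its rows from $M$ exactly on $\alpha$, the corresponding point of the hull is
$$u=\big((M_{\alpha\alpha})^{-1}\delta_\alpha,\ 0\big),$$
where the coordinates in $\alpha$ are listed first, and $u=0$ if $\alpha=\emptyset$. This proves the upper bound on the least $L$.

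For the lower bound, fix $\alpha\neq\emptyset$ and a vector $\delta$ supported on $\alpha$. Let $x=(\lambda e,0)$ and $q=(0,\lambda e)-Mx$. For large $\lambda$ we have $x\in\mathrm{SOL}(q)$ and $x-u\in\mathrm{SOL}(q+\delta)$. Any other $y\in\mathrm{SOL}(q+\delta)$ has either $(y-x)_i=-\lambda$ for some $i\in\alpha$, or $(M(y-x))_i=-\lambda$ for some $i\notin\alpha$. Hence $\operatorname{dist}(x,\mathrm{SOL}(q+\delta))=\|u\|$ for large $\lambda$. Maximizing over $\delta$ and $\alpha$ completes the proof. ∎

Checking Definition 2.1 or evaluating $\beta(\mathbf M)$ directly involves $(k+1)^n$ matrices, and we make no claim of efficiency in general. The easily computed bounds of [19, Theorems 4.3 and 4.4] do carry over to problems in which the diagonal entries disagree in sign at one index. Let $\Lambda_j$ be the diagonal part of $M_j$, let $B_j=\Lambda_j-M_j$, and let $\tilde M_j=|\Lambda_j|-|B_j|$. Absolute values and maxima of matrices are taken entrywise.

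**Theorem 4.2** Suppose that all $\Lambda_j$ are nonsingular, and that for all but at most one $i\in N$ the entries $(M_0)_{ii},\dots,(M_k)_{ii}$ have the same sign. Let $\mathbf q$ be solvable and $x\in\mathbb R^n$.

(i) If $H=\max_j|\Lambda_j^{-1}B_j|$ has spectral radius less than $1$, then in every $p$-norm
$$\operatorname{dist}(x,S(\mathbf q))\le\big\|(I-H)^{-1}\max_j|\Lambda_j^{-1}|\ |r(x)|\,\big\| .$$

(ii) If every $M_j$ is strictly row diagonally dominant, then in the $\infty$-norm
$$\operatorname{dist}(x,S(\mathbf q))\le\frac{\|r(x)\|_\infty}{\min_{i,j}(\tilde M_je)_i}.$$

**Proof:** Write a representative as $R=\Lambda(I-\Lambda^{-1}B)$, where $\Lambda$ is its diagonal part. In case (i) we have $|\Lambda^{-1}B|\le H$, and in case (ii) we have $\|\Lambda^{-1}B\|_\infty<1$. In both cases $\Lambda^{-1}B$ has spectral radius less than $1$, so $\det R$ is nonzero and has the sign of $\det\Lambda$. Negative pivots therefore occur in at most one family $\Gamma_i$, and $\mathbf M$ has the row $\mathcal F$-property.

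In case (i), the Neumann series gives $|R^{-1}|\le(I-H)^{-1}\max_j|\Lambda_j^{-1}|$. In case (ii), Varah's bound [16] gives $\|R^{-1}\|_\infty\le1/\min_{i,j}(\tilde M_je)_i$. Now apply (4.1). ∎

## 5 Numerical examples

The first two examples lie outside the scope of (1.3) and (1.4). The last two show that the hypotheses of Theorems 4.2 and 4.1 cannot simply be dropped.

**Example 5.1** Let
$$M_0=I,\qquad M_1=\begin{pmatrix}-1&1\\1&1\end{pmatrix}.$$
The representatives that use the first row of $M_0$ have determinant $1$. The other two have determinants $-1$ and $-2$. Negative pivots occur only in $\Gamma_1$, so the row $\mathcal F$-property holds, and $\beta(\mathbf M)=2$ in the $\infty$-norm. Both the row $\mathcal W$-property and property $(**)$ fail.

Take $q_0=0$, $q_1=(0,1)^T$ and $x=(-2,-4)^T$. Then $S(\mathbf q)=\{0\}$ and $r(x)=(-2,-5)^T$. In agreement with (1.5), the error $x$ is the midpoint of the vectors $R^{-1}r(x)=(-2,-5)^T$ and $(-2,-3)^T$ given by the two representatives of positive determinant.

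However, the equation $r(u)=\theta\,r(x)$ has no solution for any $0<\theta<1$. Its first component forces $u_1\ge-2\theta$ and $u_2\ge-4\theta$, and then
$$\min(u_2,\,u_1+u_2+1)\ge\min(-4\theta,\,1-6\theta)>-5\theta .$$
So $K$ is not convex, and (4.1) cannot be obtained by shrinking the residual to zero along a segment.

**Example 5.2** For $n\ge2$ and any $k\geq 1$, let
$$M_0=I,\qquad M_j=\eta_jI-ee^T,\qquad \tfrac12\le\eta_j<1\quad(j=1,\dots,k).$$
Let $R$ take its rows from blocks other than $M_0$ on a set $\alpha\ne\emptyset$. Put $u_i=1/\eta_j\in(1,2]$ if row $i$ comes from $M_j$, and put $\tau=\sum_{i\in\alpha}u_i$. Then
$$\det R=(1-\tau)\prod_{i\in\alpha}u_i^{-1}<0 .$$
At $R=I$, the rows with negative pivots have only negative coordinates. At any other representative, at most one row has a negative pivot. Hence the row $\mathcal F$-property holds, although negative pivots occur in all $n$ families.

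The rows of $R^{-1}$ outside $\alpha$ are unit vectors. For $i\in\alpha$ put $\tau'=\tau-u_i$. Solving $Rx=w$ shows that the $i$th absolute row sum of $R^{-1}$ is
$$\frac{u_i\,\big(n-|\alpha|+\tau'+|\tau'-1|\big)}{\tau'+u_i-1}.$$
For $\alpha=\{i\}$ this equals $n/(1-\eta_j)\ge2n$. For $|\alpha|\ge2$ we have $\tau'>1$, and the sum is at most $2(n-3+2\tau')/(\tau'+1)\le2n$. Therefore, in the $\infty$-norm,
$$\operatorname{dist}(x,S(\mathbf q))\le\frac{n}{1-\max_j\eta_j}\,\|r(x)\|_\infty$$
for all $x$ and all solvable $\mathbf q$, and no smaller constant has this property.

**Example 5.3** For $0\le\varepsilon<1$ let
$$M_0=I,\qquad M_1=\begin{pmatrix}-1&\varepsilon\\0&-1\end{pmatrix}.$$
Both blocks are strictly row diagonally dominant, and $\beta(\mathbf M)=1+\varepsilon$ in the $\infty$-norm. For $\varepsilon=0$ the row $\mathcal F$-property holds, and the best constant is $1$.

For $\varepsilon>0$ the property fails at $R=I$. Take $q_0=0$ and $q_1=(-1,\lambda)^T$ with $\lambda\ge1/\varepsilon$. Then $r(0)=-e_1$ and $(0,\lambda)^T\in S(\mathbf q)$, and every solution has second component $\lambda$. So the best constant is $+\infty$. In particular, Theorem 4.2 does not extend to two exceptional indices.

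**Example 5.4** For $\varepsilon>0$ let
$$M_0=\begin{pmatrix}\varepsilon&0\\1&0\end{pmatrix},\qquad M_1=\begin{pmatrix}\varepsilon&0\\-1&0\end{pmatrix}.$$
All representatives are singular. For every solvable $\mathbf q$, the solution set is the line on which the first component of $r$ vanishes. Hence an error bound holds in the $2$-norm with constant $1/\varepsilon$. This constant is attained at $x=e_1$ for $q_0=0$, $q_1=e_2$. On the other hand, the Moore–Penrose inverses of the representatives have norm less than $1$. Thus, without a nonsingular representative, a finite constant can exist although Definition 2.1 fails, and it is not obtained by replacing inverses with pseudoinverses. We do not determine the best constant in that case.
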